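# Infinite Constellations with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Gaussian channel without a power constraint, a code is an infinite constellation. Its error probability is at least the probability that the noise leaves a ball whose volume is the inverse of the density. This sphere bound is not attained in any dimension $n\ge2$. We ask what happens when the transmitter has feedback, measuring density by the number of messages whose channel input stays in a large cube for every noise realization.

With noiseless feedback, the optimal error probability *equals* the sphere bound, in every dimension and at every density. An explicit scheme attains it by adapting only the last symbol.

Next, let the transmitter see the channel output through independent Gaussian noise, of variance $\nu$ times that of the forward noise. At a fixed volume-to-noise ratio $\mu>2$, that is, below the critical density, the optimal error probability exceeds the sphere bound by the factor
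$$\exp\left\{\frac{(\mu-1)(\mu-2)}{2\mu}\,n\nu+O(n\nu^2+\log n)\right\}.$$
This determines the loss in error exponent to first order in $\nu$. The loss is positive for every $\nu>0$. In contrast, one noiseless message computed by the receiver attains the sphere packing exponent at every density below capacity, provided its length in bits tends to infinity, however slowly.

## I. Introduction

Poltyrev's model of the Gaussian channel [1] separates coding from shaping. The code is an infinite constellation (IC) in $\mathbb R^n$, and the rate is replaced by the normalized log density (NLD) $\delta=\frac1n\log\gamma$, where $\gamma$ is the number of points per unit volume. We scale the noise to unit variance. The capacity is then $\delta^*=-\frac12\log(2\pi e)$, and the distance from capacity is measured by the volume-to-noise ratio $\mu=e^{2(\delta^*-\delta)}$.

Ingber, Zamir and Feder [2] studied the optimal error probability $P_e(n,\delta)$ in finite dimension. They proved that every IC obeys the sphere bound
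$$P_e(n,\delta)\ \ge\ P_e^{SB}(n,\delta)\triangleq\Pr\{\|\mathbf Z\|>r_{\rm eff}\},\tag{1}$$
where $\mathbf Z$ is the noise and $r_{\rm eff}$ is the radius of a ball of volume $1/\gamma$. For $1<\mu<2$ they came within a constant factor of (1). For $\mu>2$, which means that $\delta$ is below the critical NLD $\delta_{cr}$, their upper and lower bounds have different exponents.

Equality in (1) would require decoding regions that are balls and tile space. Is the sphere bound nevertheless the exact answer to a natural communication problem? We show that it is the answer to the same problem with feedback, and then ask how good the feedback has to be. Throughout, a message counts toward the density only if its channel input stays in the counting cube for every noise realization.

### A. Noiseless Feedback

Suppose the transmitter sees the past outputs through additive Gaussian noise of variance $\nu$, and let $P_e^\nu(n,\delta)$ be the optimal error probability. For noiseless feedback we prove that
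$$P_e^0(n,\delta)=P_e^{SB}(n,\delta)\qquad\text{for all }n\text{ and }\delta.\tag{2}$$
The optimal scheme sends the first $n-1$ coordinates of a lattice point and then adjusts the last one. It corrects every noise vector shorter than $r_{\rm eff}$. In this sense, feedback yields a perfect code in every Euclidean space.

### B. Noisy Feedback

We give upper and lower bounds on $P_e^\nu$ in finite dimension. For fixed $\mu>2$ they imply
$$\log\frac{P_e^\nu(n,\delta)}{P_e^{SB}(n,\delta)}=A\,n\nu+O(n\nu^2+\log n),\qquad A\triangleq\frac{(\mu-1)(\mu-2)}{2\mu}.\tag{3}$$
At every NLD below $\delta_{cr}$, a sufficiently clean link therefore improves the error exponent. No link with fixed $\nu>0$ reaches the sphere packing exponent there. To stay within a polynomial factor of (1), it is necessary and sufficient that $\nu=O(\frac{\log n}{n})$.

### C. A Few Bits of Feedback

The loss in (3) is not caused by a shortage of information. Let the receiver process its first $n-1$ observations and return one of $L$ symbols without error. For fixed $\delta<\delta^*$, any sequence $L\to\infty$ attains the sphere packing exponent. With $L=n$, the error probability is within a polynomial factor of (1).

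### D. Fixed Error Probability

With noiseless feedback, (2) gives the optimal NLD at a given error probability in closed form. It also gives the exact high-SNR asymptotics of the largest feedback code of any fixed length under a per-codeword energy constraint.

Section II defines the model, and Section III reviews earlier work. Section IV proves the finite-dimensional bounds. Sections V and VI analyze them at fixed NLD and at fixed error probability. Section VII concludes.

## II. Definitions

### A. Notation

Logarithms are natural, and $Q$ is the standard Gaussian tail function. We write $\mathrm{Cb}(a)$ for the centered cube of side $a$ and $\mathrm{Ball}(r)$ for the centered open ball of radius $r$. The unit ball has volume $V_n$, and $|\cdot|$ denotes volume or cardinality. We put $d=n-1$ and write $\mathbf z'$ for the first $d$ coordinates of $\mathbf z$. Finally,
$$\varphi_\alpha(r)=(2\pi\alpha)^{-n/2}e^{-r^2/(2\alpha)},\qquad g(u)=\tfrac12(u-1-\log u).$$
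Stirling's formula gives
$$V_n=\left(\frac{2\pi e}{n}\right)^{n/2}\frac{1+O(1/n)}{\sqrt{\pi n}},\qquad 1\le\frac{r_{\rm eff}}{\sqrt{n\mu}}\le1+O\!\left(\frac{\log n}{n}\right).\tag{4}$$

### B. Constellations with Feedback

At time $i=1,\dots,n$ the receiver observes $Y_i=X_i+Z_i$. The transmitter then observes $U_i=Y_i+N_i$. The variables $Z_i\sim N(0,1)$ and $N_i\sim N(0,\nu)$ are all independent.

**Definition 1.** A *feedback IC* consists of a countable message set $\mathcal M$, Borel encoding functions $X_i=x_i(m,U_1,\dots,U_{i-1})$, and disjoint Borel decoding regions $D_m\subset\mathbb R^n$. The error probability of $m$ is $P_e(m)=\Pr\{\mathbf Y\notin D_m\mid m\}$.

For $\Omega\subset\mathbb R^n$, let $\mathcal M(\Omega)$ be the set of messages such that $\mathbf x(m,\mathbf u)\in\Omega$ for every $\mathbf u$. We require $\mathcal M_a\triangleq\mathcal M(\mathrm{Cb}(a))$ to be finite. The density and the average error probability are, respectively,
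$$\limsup_{a\to\infty}\frac{|\mathcal M_a|}{a^n},\qquad\limsup_{a\to\infty}\frac1{|\mathcal M_a|}\sum_{m\in\mathcal M_a}P_e(m).$$
For an encoder that ignores the feedback, these are the definitions of [2].

**Definition 2.** $P_e^\nu(n,\delta)$ is the infimum of the average error probability over feedback ICs of density at least $\gamma=e^{n\delta}$.

$P_e^{[L]}(n,\delta)$ is the same infimum for $\nu=0$ over a restricted class of schemes: $\mathbf X'$ depends only on $m$, and $X_n$ depends only on $m$ and one symbol $l(\mathbf Y')\in\{1,\dots,L\}$. The function $l$ does not depend on $m$.

We split the noise into the part that the transmitter learns and the remainder:
$$\alpha=\frac1{1+\nu},\qquad\beta=\frac{\nu}{1+\nu},\qquad\hat{\mathbf Z}=\alpha(\mathbf Z+\mathbf N),\qquad\tilde{\mathbf Z}=\mathbf Z-\hat{\mathbf Z}.$$
The vectors $\hat{\mathbf Z}\sim N(0,\alpha I)$ and $\tilde{\mathbf Z}\sim N(0,\beta I)$ are independent. After time $i$ the transmitter knows $\hat Z_i=\alpha(U_i-X_i)$.

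**Lemma 1.** For each message $m$ there is a volume-preserving Borel bijection $T_m$ of $\mathbb R^n$ such that
$$\mathbf Y=T_m(\hat{\mathbf Z})+\tilde{\mathbf Z}$$
when $m$ is sent. If $m\in\mathcal M(\Omega)$, then $T_m(\mathbf z)-\mathbf z\in\Omega$ for all $\mathbf z$.

*Proof.* Since $U_i=X_i+\hat Z_i/\alpha$, induction shows that $X_i=\xi_i(\hat Z_1,\dots,\hat Z_{i-1})$ for Borel functions $\xi_i$. Put $T_m(\mathbf z)=\mathbf z+\boldsymbol\xi(\mathbf z)$. This map shifts coordinates $n,n-1,\dots,1$ in turn, each by a function of the earlier coordinates. Each shift has a Borel inverse and preserves volume, by Fubini's theorem. ∎

**Lemma 2.** $P_e^\nu(n,\delta)$ is nondecreasing in $\nu$ and is at most $P_e(n,\delta)$.

*Proof.* An encoder designed for $\nu'>\nu$ can be used on the better link by adding an independent $N(0,(\nu'-\nu)I)$ vector to $\mathbf U$. For each message, fix a value of this vector at which the error probability is at most its mean. The sets $\mathcal M_a$ are unchanged. The second claim holds because the feedback may be ignored. ∎

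## III. Previous Results

### A. Known Bounds without Feedback

The sphere bound appears in [1], [3], and for arbitrary ICs in [2]. The estimates in [2, Sec. V] give
$$\log P_e^{SB}(n,\delta)=-nE_{sp}(\delta)+O(\log n),\qquad E_{sp}(\delta)=g(\mu),\tag{5}$$
uniformly on compact subsets of $\{\delta<\delta^*\}$.

For $1<\mu<2$, it is shown in [2] that $P_e/P_e^{SB}\le1/(2-\mu)+o(1)$. In view of (2), feedback gains at most a constant factor in that range. For $\mu>2$, Poltyrev's achievable exponent is $\frac12\log(e\mu/4)$ up to $\mu=4$, and $\mu/8$ beyond it. For the power-constrained channel without feedback, converses that improve on sphere packing below the critical rate are given in [4], [5].

### B. Known Results with Feedback

We know of no earlier treatment of feedback in Poltyrev's setting. Under an *expected* power constraint, feedback makes the error probability decay doubly exponentially [6]. Our definition of density corresponds instead to a constraint that holds for every noise realization. Under such a constraint the decay is only exponential [7], and feedback does not improve the second- or third-order term of the rate [8].

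For symmetric discrete channels, the sphere packing exponent remains a converse with feedback [9]. On the binary symmetric channel, feedback attains it on an interval extending below the critical rate [11], but not at rate zero [10].

The closest precedents for (2) come from searching with lies. Berlekamp [10] introduced the conservation of volume on which our converse rests. Rivest et al. [12] met the volume bound in a continuous search problem. Dumitriu and Spencer [13] showed that two batches of questions suffice asymptotically when the number of lies is fixed. Like these strategies, our scheme gives each candidate room according to its remaining error budget. A different exact interpretation of a converse, through non-signaling codes, is due to Matthews [14].

Slightly noisy passive feedback is known to improve the exponent of the energy-constrained Gaussian channel at rate zero [15], [16]. Expected power constraints are treated in [17] for passive feedback, in [18] for active feedback and in [19] for rate-limited feedback. These works do not give matching bounds of the type (3).

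### C. Tools

We use four classical facts.

- **Weyl's theorem.** Let $1,\omega_1,\dots,\omega_d$ be linearly independent over $\mathbb Q$, and let $F$ be continuous and $\mathbb Z^d$-periodic. Then $\frac1J\sum_{j=0}^{J-1}F(\mathbf t\pm j\boldsymbol\omega)$ tends to the mean of $F$, uniformly in $\mathbf t$. (Sum a geometric series for each character, and approximate $F$ uniformly.)
- **The Brunn–Minkowski inequality** [20]. For a nonempty Borel set $S\subset\mathbb R^n$, $|S+\mathrm{Ball}(t)|^{1/n}\ge|S|^{1/n}+V_n^{1/n}t$.
- **Rankin's lemma** [21]. Among any $n+2$ vectors in $\mathbb R^n$, some two have a nonnegative inner product.
- **The Minkowski–Hlawka theorem** [22]. For each $R>0$, some lattice in $\mathbb R^d$ has covolume $V_dR^d$ and no nonzero vector shorter than $R$.

## IV. Bounds in Finite Dimension

### A. The Sphere Bound with Noiseless Feedback

**Theorem 1.** For every $n\ge1$ and every $\delta$,
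$$P_e^0(n,\delta)=P_e^{SB}(n,\delta).$$
The optimum is attained by a scheme in which only $X_n$ depends on the feedback and every message has the same error probability.

The converse follows from an estimate for finite codes.

**Lemma 3.** Let $\nu=0$, let $\Omega$ be bounded, and let $0<r\le R$. The average error probability of any $M$ messages in $\mathcal M(\Omega)$ is at least
$$\Pr\{\|\mathbf Z\|>r\}-\Pr\{\|\mathbf Z\|>R\}+\varphi_1(r)\left(V_nr^n-\frac{|\Omega+\mathrm{Ball}(R)|}{M}\right).$$

*Proof.* Let $C_m=T_m^{-1}(D_m)$ be the set of noise vectors for which $m$ is decoded correctly. Since $\varphi_1$ is decreasing,
$$1-P_e(m)\le\Pr\{\|\mathbf Z\|>R\}+\varphi_1(r)\,|C_m\cap\mathrm{Ball}(R)|+\int_{C_m\cap\mathrm{Ball}(r)}\big(\varphi_1(\|\mathbf z\|)-\varphi_1(r)\big)\,d\mathbf z.\tag{6}$$
The integral is at most $\Pr\{\|\mathbf Z\|\le r\}-\varphi_1(r)V_nr^n$. The sets $T_m(C_m\cap\mathrm{Ball}(R))$ are disjoint and lie in $\Omega+\mathrm{Ball}(R)$. By Lemma 1, therefore,
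$$\sum_m|C_m\cap\mathrm{Ball}(R)|\le|\Omega+\mathrm{Ball}(R)|.$$
Averaging (6) over $m$ gives the claim. ∎

*Proof of Theorem 1, converse part.* Apply Lemma 3 with $\Omega=\mathrm{Cb}(a)$ and $r=r_{\rm eff}$. Let $a\to\infty$ along a sequence that realizes the density. Then $\limsup(a+2R)^n/|\mathcal M_a|\le1/\gamma=V_nr^n$. Now let $R\to\infty$.

*Direct part.* For $n=1$, use the lattice $\gamma^{-1}\mathbb Z$. For $n\ge2$, put $r=r_{\rm eff}$ and define
$$\ell(\mathbf t)=2\sqrt{\max\{r^2-\|\mathbf t\|^2,0\}},\qquad\mathbf t\in\mathbb R^d.$$
This is the length of the chord of $\mathrm{Ball}(r)$ above $\mathbf t$, so $\int\ell=1/\gamma$. Hence $F(\mathbf t)=\sum_{\mathbf k\in\mathbb Z^d}\ell(\mathbf t-\mathbf k)$ is continuous and periodic, with mean $1/\gamma$.

Fix $\boldsymbol\omega$ as in Weyl's theorem. The messages are the pairs $m=(\mathbf k,j)\in\mathbb Z^d\times\mathbb Z$, and the first $d$ symbols are
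$$\mathbf x'=\mathbf k+j\boldsymbol\omega.$$

Both terminals now know $\mathbf y'$, and they use it to divide the real line among the messages. Message $m$ is to receive an interval of length
$$\ell_m=\ell(\mathbf y'-\mathbf k-j\boldsymbol\omega).$$
For a given $j$, only finitely many of these lengths are positive, and their sum is $F(\mathbf y'-j\boldsymbol\omega)$. Define $S_j$ for $j\in\mathbb Z$ by
$$S_0=0,\qquad S_{j+1}-S_j=F(\mathbf y'-j\boldsymbol\omega).$$
Cut $[S_j,S_{j+1})$ into half-open intervals of the positive lengths $\ell_{(\mathbf k,j)}$, in lexicographic order of $\mathbf k$.

The last symbol $x_n$ is the midpoint of the interval of $m$, or $S_j$ if $\ell_m=0$. The receiver outputs the message whose interval contains $y_n$.

The transmitted message has $\ell_m=\ell(\mathbf z')$. Apart from interval endpoints, decoding is thus correct exactly when $|z_n|<\ell(\mathbf z')/2$. This is the condition $\|\mathbf z\|<r$. Hence $P_e(m)=P_e^{SB}(n,\delta)$ for every $m$.

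It remains to compute the density. By Weyl's theorem, $S_j/j\to1/\gamma$ as $|j|\to\infty$, uniformly in $\mathbf y'$. The points $\boldsymbol\lambda_m=(\mathbf k+j\boldsymbol\omega,\,j/\gamma)$ form a lattice of density $\gamma$. For each $\eta>0$ there is therefore a constant $C_\eta$ with
$$\|\mathbf x(m,\mathbf u)-\boldsymbol\lambda_m\|\le\eta\|\boldsymbol\lambda_m\|+C_\eta\qquad\text{for all }m,\mathbf u.$$
Let $\Omega$ be a centered cube or ball. Counting lattice points in slightly smaller and slightly larger copies of $a\Omega$ gives
$$|\mathcal M(a\Omega)|=(\gamma+o(1))\,|a\Omega|\qquad(a\to\infty).\tag{7}$$
In particular, the density is $\gamma$. ∎

Notes:

- The scheme does not depend on the noise distribution. Its decoding regions are sheared balls, and they tile $\mathbb R^n$.
- Feedback helps strictly for every $n\ge2$ and every $\delta$. Let $\Delta_n<1$ be the largest density of a ball packing [22], and choose $\eta>0$ with $\theta=\Delta_n(1-\eta)^{-n}<1$. In an ordinary IC of density at least $\gamma$, the points with no neighbor within $2(1-\eta)r_{\rm eff}$ form a packing. Along the sequence used in the converse, they make up a fraction at most $\theta+o(1)$ of all points. The Voronoi cell of any other point misses a cap of height $\eta r_{\rm eff}$ of its ball. This lowers the integral in (6) by a fixed positive amount.

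### B. An Achievability Bound for Noisy Feedback

When $\nu>0$, the terminals cannot agree on a division of the line. Instead, the transmitter will choose among several lattices and announce its choice in the last symbol. Letting an informed encoder choose among several representations of a message is the idea of Gelfand and Pinsker [23]. The analysis uses Loeliger's ensemble [24] and the fractional moments of Gallager's expurgated bound [25].

**Theorem 2.** Let $n\ge3$, $\nu\ge0$, $0<s<1$, $\rho\ge1$ and $D>0$, and let $L>\rho$ be an integer. Put $c=s(1-s\beta)$. Then
$$P_e^\nu(n,\delta)\le\frac{L}{L-\rho}\left[\gamma DL\left(\frac{2\pi\rho}{c}\right)^{d/2}\right]^{\rho}\left(\frac{1-s\beta}{1-s}\right)^{d/2}+2Q(D/2).\tag{8}$$

*Proof.* Let $p$ be a prime, and define $\eta$ by $\eta^dpDL=1/\gamma$. For vectors $\mathbf a_0,\dots,\mathbf a_{L-1}\in\mathbb F_p^d$, put
$$h_l(\mathbf k)=\langle\mathbf a_l,\mathbf k\rangle\bmod p\ \in\{0,\dots,p-1\},\qquad\Lambda_l=\{\eta\mathbf k:\mathbf k\in\mathbb Z^d,\ h_l(\mathbf k)=0\}.$$
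Let $\pi_l(\mathbf t)$ be the probability, given $\hat{\mathbf Z}'=\mathbf t$, that some nonzero $\mathbf v\in\Lambda_l$ satisfies $\|\mathbf Z'-\mathbf v\|\le\|\mathbf Z'\|$.

To send $(\mathbf k,j)\in\mathbb Z^d\times\mathbb Z$, the transmitter first sends $\mathbf x'=\eta\mathbf k$. It then selects the first $l$ that minimizes $\pi_l(\hat{\mathbf Z}')$, and sends
$$x_n=D\big(pLj+pl+h_l(\mathbf k)\big).$$
Since $x_n\in[DpLj,\,DpL(j+1))$, the density is $\gamma$.

The receiver rounds $y_n/D$ to an integer and reads off $j$, $l$ and $h_l(\mathbf k)$. It then finds the point nearest to $\mathbf y'$ in the indicated coset of $\Lambda_l$. Every message has error probability at most
$$\mathbb E\min_l\pi_l(\hat{\mathbf Z}')+2Q(D/2).\tag{9}$$

We average (9) over independent uniform $\mathbf a_l$. Given $\hat{\mathbf Z}'=\mathbf t$, we have $\mathbf Z'\sim N(\mathbf t,\beta I)$. The Chernoff bound gives
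$$\Pr\{\langle\mathbf Z',\mathbf v\rangle\ge\|\mathbf v\|^2/2\mid\hat{\mathbf Z}'=\mathbf t\}\le f_{\mathbf t}(\mathbf v)^\rho,\qquad f_{\mathbf t}(\mathbf v)\triangleq\exp\frac{s\langle\mathbf t,\mathbf v\rangle-c\|\mathbf v\|^2/2}{\rho}.$$
Because $\rho\ge1$, the union bound yields $\pi_l(\mathbf t)^{1/\rho}\le\sum_{\mathbf v\in\Lambda_l\setminus\{0\}}f_{\mathbf t}(\mathbf v)$.

If $\mathbf k\notin p\mathbb Z^d$, then $h_l(\mathbf k)=0$ with probability $1/p$. Therefore
$$\mathbb E_{\mathbf a}\,\pi_l(\mathbf t)^{1/\rho}\le B_p(\mathbf t)\triangleq\frac1p\sum_{\mathbf k}f_{\mathbf t}(\eta\mathbf k)+\sum_{\mathbf k\ne0}f_{\mathbf t}(p\eta\mathbf k).$$
As $p\to\infty$ we have $\eta\to0$, and also $p\eta\to\infty$ since $d\ge2$. For each $\mathbf t$ it follows that
$$B_p(\mathbf t)\to B(\mathbf t)\triangleq\gamma DL\int f_{\mathbf t}=\gamma DL\left(\frac{2\pi\rho}{c}\right)^{d/2}\exp\frac{s^2\|\mathbf t\|^2}{2\rho c}.$$

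For fixed $\mathbf t$, the variables $\pi_l(\mathbf t)$ are independent. Markov's inequality then gives
$$\mathbb E_{\mathbf a}\min_l\pi_l(\mathbf t)\le\int_0^\infty\min\{1,B_p(\mathbf t)^Lu^{-L/\rho}\}\,du=\frac{L}{L-\rho}B_p(\mathbf t)^\rho.$$
The left side is also at most $1$. By the reverse Fatou lemma, the ensemble average of the first term of (9) has limit superior at most $\frac L{L-\rho}\mathbb E\,B(\hat{\mathbf Z}')^\rho$ as $p\to\infty$. Finally,
$$\mathbb E\exp\frac{s^2\|\hat{\mathbf Z}'\|^2}{2c}=\left(1-\frac{s\alpha}{1-s\beta}\right)^{-d/2}=\left(\frac{1-s\beta}{1-s}\right)^{d/2}.$$
For each $p$, some choice of the $\mathbf a_l$ is at least as good as the average. This proves (8). ∎

### C. A Converse Bound for Noisy Feedback

The converse adapts Blichfeldt's method of enlarging the members of a packing and bounding their overlap [26]. Feedback can give these members complicated shapes, but it cannot change their volumes. By the Brunn–Minkowski inequality, volume is all we need.

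**Theorem 3.** Let $\nu>0$, and let $b,t>0$ satisfy $b+t=(4n+4)^{1/n}r_{\rm eff}$. Then
$$P_e^\nu(n,\delta)\ge\tfrac14\,V_nb^n\,\varphi_\alpha(b)\,Q\!\left(\frac{t}{\sqrt{2\beta}}\right).\tag{10}$$

*Proof.* Put $q=Q(t/\sqrt{2\beta})$ and $e_m(\mathbf y)=\Pr\{\mathbf y+\tilde{\mathbf Z}\notin D_m\}$. By Lemma 1,
$$P_e(m)=\int\varphi_\alpha(\|\mathbf z\|)\,e_m(T_m\mathbf z)\,d\mathbf z.$$
Distinct messages $m_1,m_2$ have disjoint decoding regions. Comparing with the optimal test between two Gaussians gives
$$e_{m_1}(\mathbf y_1)+e_{m_2}(\mathbf y_2)\ge2Q\!\left(\frac{\|\mathbf y_1-\mathbf y_2\|}{2\sqrt\beta}\right).\tag{11}$$

Let $G_m=\{\mathbf z\in\mathrm{Ball}(b):e_m(T_m\mathbf z)<q\}$. Call $m$ *safe* if $|G_m|\ge\frac12V_nb^n$. A message that is not safe satisfies
$$P_e(m)\ge\tfrac12V_nb^n\,\varphi_\alpha(b)\,q.\tag{12}$$
We show that asymptotically at most half of the messages are safe.

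For a safe $m\in\mathcal M_a$, let $H_m=T_m(G_m)+\mathrm{Ball}(t)$. This set lies in $\mathrm{Cb}(a+2b+2t)$. Lemma 1 and the Brunn–Minkowski inequality give
$$|H_m|\ge V_n(2^{-1/n}b+t)^n\ge\tfrac12V_n(b+t)^n=\frac{2(n+1)}{\gamma}.$$

No point $\mathbf y$ belongs to $n+2$ of the sets $H_m$. Otherwise there would be points $\mathbf y_i\in T_{m_i}(G_{m_i})$, for $n+2$ distinct messages, with $\|\mathbf y_i-\mathbf y\|<t$. By Rankin's lemma, two of the vectors $\mathbf y_i-\mathbf y$ have a nonnegative inner product. The corresponding points are within $\sqrt2\,t$ of each other. For this pair, the right side of (11) is at least $2q$ and the left side is less than $2q$, a contradiction.

Summing volumes, we find that $\mathcal M_a$ contains at most $\frac\gamma2(a+2b+2t)^n$ safe messages. Along a sequence $a\to\infty$ that realizes the density, this is at most $(\frac12+o(1))|\mathcal M_a|$. Averaging (12) over the remaining messages gives (10). ∎

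### D. An Achievability Bound for One Feedback Symbol

Here the receiver forms a short list and asks for a label that distinguishes its members. This is the perfect-hashing idea of Orlitsky's two-message protocol [27]. In the present setting the answer fits into a single channel use.

**Theorem 4.** For $n\ge2$ and $1\le L\le n$,
$$P_e^{SB}(n,\delta)\le P_e^{[L]}(n,\delta)\le P_e^{SB}\!\left(n,\ \delta+\frac{1+\log(8L)}{L}+\frac{\log(130n^3)}{n}\right).\tag{13}$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, fix $r>0$. We construct a scheme that corrects every noise vector shorter than $r$.

Let $\Gamma\subset\mathbb R^d$ be a lattice of covolume $V_d(4r)^d$ with no nonzero vector shorter than $4r$. Open balls of radius at most $2r$ embed in the torus $\mathbb R^d/\Gamma$. Let $\mathcal N$ be a maximal subset of the torus with pairwise distances at least $r/L$. Every point is within $r/L$ of $\mathcal N$, and comparing volumes gives $|\mathcal N|\le(8L)^d$. Put
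$$J=\left\lfloor\left(\frac4{1+1/L}\right)^d\right\rfloor,\qquad K=\left\lceil64n^2(8L)^{d/L}\right\rceil.$$

Choose independent uniform points $\mathbf c_1,\dots,\mathbf c_J$ on the torus. Give each index $i$ independent uniform labels $h_1(i),\dots,h_L(i)\in\{0,\dots,K-1\}$. The *list* of a point of $\mathcal N$ consists of the indices $i$ for which $\mathbf c_i$ is at distance less than $(1+1/L)r$ from it.

The size of a list is binomial with mean at most $1$. It is therefore at least $8n$ with probability at most
$$\frac1{(8n)!}\le(2n)^{-8n}<\tfrac12(8L)^{-d}.$$
On a shorter list, a given labeling fails to be injective with probability at most $32n^2/K$. All $L$ labelings fail with probability at most $2^{-L}(8L)^{-d}$. By a union bound over $\mathcal N$, we may fix points and labels such that every list has an injective labeling.

The messages are the triples $(i,\mathbf v,j)$ with $i\le J$, $\mathbf v\in\Gamma$ and $j\in\mathbb Z$. Using fixed representatives of the $\mathbf c_i$, the transmitter sends $\mathbf x'=\mathbf c_i+\mathbf v$. The receiver takes the point of $\mathcal N$ nearest to $\mathbf y'$ modulo $\Gamma$. It returns an $l$ for which $h_l$ is injective on the list of that point. The last symbol is
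$$x_n=2r\big(Kj+h_l(i)\big).$$

Suppose $\|\mathbf z\|<r$. Rounding $y_n/(2r)$ recovers $j$ and $h_l(i)$. The index $i$ is on the list, so its label identifies it. Only one point of $\mathbf c_i+\Gamma$ is within $r$ of $\mathbf y'$, and this identifies $\mathbf v$.

We have $J\ge\frac12(4/(1+1/L))^d$, $K\le65n^2(8L)^{d/L}$ and $V_d\le nV_n/2$. The density is therefore
$$\frac{J}{V_d(4r)^d\cdot2rK}\ge\frac{\exp\{-n(1+\log(8L))/L\}}{130\,n^3\,V_nr^n}.$$
Choosing $r$ to make the right side equal to $e^{n\delta}$ proves (13). ∎

## V. Asymptotics at Fixed NLD

### A. The Cost of Feedback Noise Below $\delta_{cr}$

Theorems 2 and 3 agree to first order in the feedback noise.

**Theorem 5.** Fix $\delta<\delta_{cr}$, so that $\mu>2$, and let $A=(\mu-1)(\mu-2)/(2\mu)$. There is a constant $C$, depending only on $\mu$, such that for all $n\ge3$ and $\nu\ge0$,
$$An\nu-C(n\nu^2+\log n)\ \le\ \log\frac{P_e^\nu(n,\delta)}{P_e^{SB}(n,\delta)}\ \le\ An\nu+C\log n.\tag{14}$$

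*Proof.* Put $s=1-1/\mu$, and note that
$$A=\tfrac12(\mu-2)s=(\mu-1)\left(s-\tfrac12\right).$$
All implied constants depend only on $\mu$.

*Direct part.* Apply Theorem 2 with this $s$ and with $\rho=\mu-1$, $L=\lceil\mu\rceil$ and $D=n$. Since $2\pi e^{2\delta}=1/(e\mu)$, the first term of (8) equals
$$\frac L{L-\rho}\,(e^\delta DL)^\rho\,e^{-dE_1},\qquad E_1\triangleq\frac\rho2\log\frac{e\mu c}{\rho}+\frac12\log\frac{1-s}{1-s\beta}.\tag{15}$$
Our parameters satisfy $\mu c/\rho=1-s\beta$, so
$$E_1=g(\mu)+\frac{\mu-2}{2}\log(1-s\beta).$$
Now $-\log(1-s\beta)\le s\beta/(1-\beta)=s\nu$, and hence $E_1\ge g(\mu)-A\nu$. The second term of (8) is at most $e^{-n^2/8}$. Thus
$$P_e^\nu(n,\delta)=O(n^{\mu-1})\,e^{-ng(\mu)+An\nu},$$
and (5) gives the upper bound.

*Converse part.* By Theorem 1 and Lemma 2, the logarithm in (14) is nonnegative. This settles $\nu=0$, and also $\nu>1/3$ if we take $C\ge3A$. Assume now that $0<\nu\le1/3$, so that $\beta\le1/4$.

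Apply Theorem 3 with $t=2s\beta\sqrt{n\mu}$. By (4), the corresponding $b$ is at least $\frac12\sqrt{n\mu}$. The quantity $u=b^2/(n\alpha)$ stays in a compact subset of $(0,\infty)$ and satisfies
$$u=\mu+\mu(1-4s)\beta+O\!\left(\beta^2+\frac{\log n}{n}\right).$$
Using (4) again, together with $\mu g'(\mu)=(\mu-1)/2$, we obtain
$$-\frac1n\log\big(V_nb^n\varphi_\alpha(b)\big)=g(u)+O\!\left(\frac{\log n}n\right)=g(\mu)+\frac{\mu-1}{2}(1-4s)\beta+O\!\left(\beta^2+\frac{\log n}n\right).$$
The standard inequality $Q(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$, valid for $x\ge0$, gives
$$-\frac1n\log Q\!\left(\frac t{\sqrt{2\beta}}\right)\le(\mu-1)s\beta+O\!\left(\frac{\log n}n\right).$$
The two terms linear in $\beta$ add up to $(\mu-1)(\frac12-s)\beta=-A\beta$. Since $\beta=\nu+O(\nu^2)$, the lower bound follows from (10) and (5). ∎

Let $\underline E^\nu(\delta)$ and $\overline E^\nu(\delta)$ be the lower and upper limits of $-\frac1n\log P_e^\nu(n,\delta)$ as $n\to\infty$.

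**Corollary 1.** Fix $\delta<\delta_{cr}$.

1. Both $\underline E^\nu$ and $\overline E^\nu$ equal $E_{sp}-A\nu+O(\nu^2)$ as $\nu\to0$.
2. $\overline E^\nu<E_{sp}$ for every $\nu>0$.
3. For all sufficiently small $\nu$, $\underline E^\nu$ is strictly larger than the best exponent without feedback.
4. The ratio $P_e^{\nu_n}/P_e^{SB}$ is bounded by a polynomial in $n$ if and only if $\nu_n=O(\frac{\log n}n)$.

*Proof.* Item 1 and the sufficiency in item 4 follow directly from (14). Put $\nu_0=A/(2C)$. Lemma 2 and (14) give
$$\log\frac{P_e^\nu}{P_e^{SB}}\ge\frac A2\,n\min\{\nu,\nu_0\}-C\log n,$$
which proves item 2 and the necessity in item 4. By Lemma 2, the exponent without feedback is at most $E_{sp}-A\nu_0/2$. Since $\underline E^\nu\ge E_{sp}-A\nu$, item 3 holds for $\nu<\nu_0/2$. ∎

### B. A Few Bits of Feedback

**Corollary 2.** Fix $\delta<\delta^*$. If $L_n\to\infty$, then
$$-\frac1n\log P_e^{[L_n]}(n,\delta)\to E_{sp}(\delta).$$
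Moreover, $P_e^{[n]}(n,\delta)\le n^{O(1)}P_e^{SB}(n,\delta)$.

*Proof.* Apply Theorem 4 with $L=\min\{L_n,n\}$. The shift in NLD in (13) tends to zero, and for $L=n$ it is $O(\frac{\log n}n)$. Both claims follow from (5) and the smoothness of $E_{sp}$. ∎

### C. Numerical Comparison

For a fixed $\nu>0$, the parameters of both bounds can be optimized. Taking $\rho=\mu c$ in (15), and $b=x\sqrt n$ in (10), gives
$$\underline E^\nu\ge\sup_{\substack{0<s<1\\ \mu s(1-s\beta)\ge1}}\frac12\left[\mu s(1-s\beta)+\log\frac{1-s}{1-s\beta}\right],$$
$$\overline E^\nu\le\inf_{0<x<\sqrt\mu}\left[g\!\left(\frac{x^2}\alpha\right)+\frac{(\sqrt\mu-x)^2}{4\beta}\right].$$
The table shows these bounds at $\mu=4$, about 6 dB from capacity. At this point $E_{sp}\approx0.8069$, and Poltyrev's exponent without feedback is $0.5$.

| $\nu$ | Lower bound on $\underline E^\nu$ | Upper bound on $\overline E^\nu$ |
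|---|---|---|
| 0.01 | 0.7994 | 0.7996 |
| 0.1 | 0.743 | 0.749 |
| 1 | 0.561 | 0.654 |

By Lemma 2, the last upper bound also applies without feedback. So at this NLD, a feedback link that is 10 dB quieter than the forward link already outperforms every ordinary IC in exponent.

## VI. Asymptotics at Fixed Error Probability

Fix $0<\varepsilon<1$, and define $r_\varepsilon$ by $\Pr\{\|\mathbf Z\|>r_\varepsilon\}=\varepsilon$.

### A. The Optimal NLD

**Corollary 3.** With noiseless feedback, the largest NLD at error probability $\varepsilon$ is $-\log r_\varepsilon-\frac1n\log V_n$. With $q=Q^{-1}(\varepsilon)$, this equals
$$\delta^*-\frac q{\sqrt{2n}}+\frac{\log(\pi n)}{2n}+\frac{q^2+2}{6n}+O(n^{-3/2}).$$

*Proof.* The first claim restates Theorem 1. For the second, combine (4) with the expansion of the chi-square quantile [28],
$$r_\varepsilon^2=n+q\sqrt{2n}+\tfrac23(q^2-1)+O(n^{-1/2}).\qquad∎$$

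Up to $O(1/n)$, this is the expansion obtained in [2] without feedback. In particular, the dispersion remains $\frac12$.

### B. The Energy-Constrained Channel at High SNR

Let $M^*(n,\varepsilon,P)$ be the largest size of a code with noiseless feedback, length $n$ and average error probability at most $\varepsilon$, subject to $\|\mathbf x(m,\mathbf u)\|^2\le nP$ for all $m$ and $\mathbf u$.

**Theorem 6.** For fixed $n$ and $\varepsilon$,
$$M^*(n,\varepsilon,P)=(1+o(1))\left(\frac{nP}{r_\varepsilon^2}\right)^{n/2}\qquad(P\to\infty).$$
The same holds for the maximal error probability.

*Proof.* For the direct part, take the scheme of Theorem 1 with $r_{\rm eff}=r_\varepsilon$. Keep the messages in $\mathcal M(\mathrm{Ball}(\sqrt{nP}))$. Each has error probability $\varepsilon$, and (7) gives their number.

For the converse, Lemma 3 with $r=r_\varepsilon$ shows that a code of size $M$ satisfies
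$$\frac{V_n(\sqrt{nP}+R)^n}{M}\ge V_nr_\varepsilon^n-\frac{\Pr\{\|\mathbf Z\|>R\}}{\varphi_1(r_\varepsilon)}.$$
Let $P\to\infty$, and then $R\to\infty$. ∎

## VII. Summary

The sphere bound is the exact optimal error probability of the unconstrained Gaussian channel with noiseless feedback. Below the critical NLD, passive feedback with noise variance $\nu$ loses $\frac{(\mu-1)(\mu-2)}{2\mu}\nu+O(\nu^2)$ in error exponent. An unbounded number of noiseless bits chosen by the receiver loses nothing in exponent.

Two questions remain open. For fixed $\nu>0$ and $\mu>2$, our bounds do not determine the exponent beyond first order in $\nu$. We also have not determined whether a bounded number of feedback bits can attain the sphere packing exponent at any $\mu>2$.
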